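\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\var}{\mathit{var}}

\title{A Normal-form Barrier for Nearly Instance-optimal\\ Private Counting of Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong and Yi proved that the result size of any full conjunctive query can be released under differential privacy with an error that is optimal, up to a constant factor, in a neighborhood of constant radius. We determine how far this extends when all instances, including those in the neighborhood, must satisfy integrity constraints. For connected typed full dependencies, it holds for every full conjunctive query (which may also use unconstrained relations) if and only if the constraints on the private relations are equivalent to keys. For functional, multivalued and join dependencies of this kind, the boundary is thus exactly Boyce--Codd, fourth and project-join normal form. Beyond it, radius $o(\log N)$ does not suffice on instances of size $N$. We also classify all self-join-free full queries under functional dependencies with nonempty left-hand sides: the best radius for unbiased mechanisms is $O(1)$, $\Theta(\log N)$ or $\Theta(N)$, and one polynomial-time mechanism attains it in each case.
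\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic task in \emph{differential privacy (DP)} is to publish $|q(\I)|$, the number of results of a query $q$ on a database instance $\I$. Most databases are subject to a publicly known set $\Sigma$ of integrity constraints, and we call an instance \emph{legal} if it satisfies them. Let $d(\I,\I')$ be the least number of tuple insertions, deletions and substitutions in the private relations that lead from $\I$ to $\I'$. A mechanism $\M$, defined on the legal instances, is \emph{$\varepsilon$-DP} if
\begin{equation}
\label{eq:dp}
\Pr[\M(\I)\in O]\le e^{\varepsilon\cdot d(\I,\I')}\Pr[\M(\I')\in O]
\end{equation}
for all measurable $O\subseteq\mathbb{R}$ and all legal $\I,\I'$ with the same public relations. For $\Sigma=\emptyset$ this is the usual tuple-level definition, and a mechanism that is private in the usual sense satisfies \eqref{eq:dp} for every $\Sigma$. We measure accuracy by
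\[
\Err(\M,\I)=\sqrt{\mathsf{E}\big[(\M(\I)-|q(\I)|)^2\big]},
\]
and call $\M$ \emph{unbiased} if $\mathsf{E}[\M(\I)]=|q(\I)|$ for every legal $\I$. Asymptotic notation treats $q$, $\Sigma$ and $\varepsilon>0$ as constants.

\subsection{Neighborhood Optimality under Constraints}

No private mechanism can match, at every instance, a competitor that has the answer for that instance built in. Asi and Duchi~\cite{AD20} therefore ask the competitor to be accurate on nearby instances too. Let $\Nb_r(\I)$ be the set of legal instances within distance $r$ of $\I$, and let
\[
L_r(\I)=\inf_{\varepsilon\text{-DP }\M'}\ \sup_{\J\in\Nb_r(\I)}\Err(\M',\J).
\]

\begin{definition}
An $\varepsilon$-DP mechanism $\M$ is \emph{$(r,c)$-neighborhood optimal up to size $N$} if $\Err(\M,\I)\le c\cdot L_r(\I)$ for every legal $\I$ with at most $N$ tuples. It is \emph{$f(N)$-neighborhood optimal} if, for some constant $c$ and every $N$, it is $(f(N),c)$-neighborhood optimal up to size $N$.
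\end{definition}

A smaller radius gives a stronger guarantee. The main theorem of Dong and Yi~\cite{DY22} says that, when $\Sigma=\emptyset$, every full conjunctive query (CQ) has a polynomial-time $O(1)$-neighborhood optimal mechanism. It adds noise proportional to the \emph{residual sensitivity}. To justify this amount of noise, their proof inserts a few arbitrary tuples into $\I$. Under constraints, the resulting instance may be one that can never occur, and then the noise may be far more than necessary.

\begin{example}
\label{ex:key}
Let $q=R(x,y)\bowtie R(x',y')\bowtie W(x,y,x',y',w)$, where both relations are private and the first column of $R$ is a key. Let $\I(R)=\emptyset$ and $\I(W)=\{(0,1,0,2,w):1\le w\le N\}$. The residual sensitivity is at least $N$, reflecting the effect of inserting both $R(0,1)$ and $R(0,2)$. The key forbids this pair. Every instance in $\Nb_r(\I)$ has at most $r$ results, so $L_r(\I)\le r$.
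\end{example}

We ask for which constraints some other mechanism restores the theorem, and for which no mechanism can.

\subsection{Normal Forms}

We answer this question for \emph{connected typed full dependencies}, defined in Section~\ref{sec:dep}. They include functional dependencies (FDs) and multivalued dependencies with nonempty left-hand sides, and join dependencies with connected hypergraphs.

\begin{theorem}
\label{th:nf}
Fix a schema with a finite set $\Sigma$ of connected typed full dependencies. Let queries use the relations of the schema together with any further private relations that carry no constraints. The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item The constraints on each private relation are equivalent to a set of keys.
\item Every full CQ has a polynomial-time $O(1)$-neighborhood optimal $\varepsilon$-DP mechanism.
\item Every full CQ has an $o(\log N)$-neighborhood optimal $\varepsilon$-DP mechanism, with no restriction on its bias or running time.
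\end{enumerate}
\end{theorem}

Condition (i) is classical~\cite{Fag79}. For FDs it is Boyce--Codd normal form (BCNF). With multivalued dependencies it is fourth normal form, and with join dependencies it is project-join (fifth) normal form. For FDs, two atoms suffice for the lower bound, and the bound is tight.

\begin{corollary}
\label{cor:fd}
Let $R$ be a private relation that is constrained by FDs with nonempty left-hand sides and is not in BCNF. Let $W$ be unconstrained. The best radius of a neighborhood optimal mechanism for $R(\x)\bowtie W(\x,w)$ is $\Theta(\log N)$ if $W$ is private, and $\Theta(N)$ if $W$ is public.
\end{corollary}

The cause is an update anomaly. Consider $\mathtt{Addr(zip,city,person)}$ with $\mathtt{zip}\to\mathtt{city}$. If $r+1$ people list city $a$ for zip code $z$, then no legal instance within distance $r$ pairs $z$ with another city $b$. Tuples of a second table that join with $(z,b)$ are then irrelevant to the competitor, however many there are. At distance $O(r)$ they dominate the count, and by \eqref{eq:dp} the output distribution can change only by a factor $e^{O(r)}$ over that distance. The main step in Theorem~\ref{th:nf} is to show that every violation of (i) produces anomalies of unbounded depth.

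The barrier does not depend on using the expected error. With a high-probability error, (i) and (ii) remain equivalent, and radius $o(\log\log N)$ is impossible for some query when (i) fails (Theorem~\ref{th:hp}).

\subsection{Self-join-free CQs}

On a schema that is not normalized, some queries still have constant radius. For FDs and self-join-free queries, we identify exactly which.

\begin{theorem}
\label{th:tri}
Let $q$ be a self-join-free full CQ whose relations, each private or public, are constrained by FDs with nonempty left-hand sides. There is a decidable partition of such queries into classes I, II and III, and an unbiased polynomial-time $\varepsilon$-DP mechanism that is $O(1)$-, $O(\log N)$- and $O(N)$-neighborhood optimal on them, respectively.

Conversely, for $q$ in class II or III there is a constant $a>0$ such that, for all large $N$ and all $r,c\ge1$, a mechanism that is $(r,c)$-neighborhood optimal up to size $N$ obeys the following.
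\begin{itemize}[nosep]
\item In class II, $r+c\ge(\log N)^a$. If the mechanism is unbiased and $c\le N^{1/4}$, then $r\ge a\log N$.
\item In class III, $r+c\ge N^a$. If the mechanism is unbiased, then $r\ge aN$.
\end{itemize}
\end{theorem}

Thus class I consists of exactly the queries that admit an $O(1)$-neighborhood optimal mechanism of any kind. The other two radii are tight for unbiased mechanisms, which include all the sensitivity-based mechanisms of~\cite{DY22}. For biased mechanisms we determine them only up to the exponent $a$.

\subsection{Related Work}

The closest work is~\cite{DY22}, which builds on smooth sensitivity~\cite{NRS07} and on residual sensitivity for self-join-free queries~\cite{DY21}. Its optimality theorem allows predicates in the query but no constraints on the instance, and its lower bound on the radius for CQs requires a projection. Our mechanism uses the noise distribution of~\cite{NRS07}, and adapts the residual counts and the witness-insertion argument of~\cite{DY21,DY22}. The observation that a neighborhood with a constant answer forces a constant mechanism is also from~\cite{DY22}. Guarantees with a logarithmic radius are familiar from the inverse sensitivity mechanism~\cite{AD20}, which is not efficient in general.

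That public constraints affect privacy was emphasized by Kifer and Machanavajjhala~\cite{KM11} and developed in Blowfish privacy~\cite{HMD14}. Palamidessi and Stronati~\cite{PS12} and Arapinis, Figueira and Gaboardi~\cite{AFG16} use constraints to bound global sensitivity. PrivateSQL~\cite{KTH19} and DP4SQL~\cite{CTK26} derive privacy policies from foreign keys, and PIMENTO~\cite{SCR26} uses uniqueness to tighten residual sensitivity under a contextual privacy definition. For user-level privacy, where one step deletes a user with all dependent tuples, instance-specific upper and lower bounds appear in~\cite{DFY22,DY23}. Our high-probability bound is a packing argument~\cite{HT10} over geometrically spaced scales, as in~\cite{DY23}. We know of no earlier work that determines which constraints permit neighborhood optimality.

Normal forms have been justified by the absence of update anomalies~\cite{Fag81} and by information content~\cite{AL05}. An anomaly in the sense of~\cite{Fag81} is a single update that respects the keys but is illegal. We need a quantitative version, in which the update cannot be completed with any bounded number of further changes. We obtain it using direct products, a tool taken from Fagin~\cite{Fag82}. Darwen, Date and Fagin~\cite{DDF12} showed that a condition strictly weaker than fifth normal form already eliminates redundant tuples. By Theorem~\ref{th:nf}, neighborhood optimality needs fifth normal form itself.

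\section{Preliminaries}

\subsection{Conjunctive Queries}

Write $[k]=\{1,\dots,k\}$. Values come from a countably infinite domain, in which we freely encode integers and tuples of values. A value is \emph{fresh} if it has not been used anywhere else. An instance is a finite set of \emph{facts} $R(t)$, and $\I(R)$ is the set of its tuples in relation $R$. For instances with the same public relations,
\[
d(\I,\I')=\sum_R\max\big\{|\I(R)\setminus\I'(R)|,\ |\I'(R)\setminus\I(R)|\big\}.
\]
In particular, $|\I\setminus\I'|\le d(\I,\I')\le|\I\triangle\I'|\le2d(\I,\I')$. We use $d$ for single relations too.

A \emph{full CQ} is an expression $q=R_1(\x_1)\bowtie\dots\bowtie R_n(\x_n)$, where each $\x_i$ is a nonempty list of distinct variables. It is \emph{self-join-free} if the names $R_i$ are distinct. For an assignment $\mu$ of values to the variables $\var(q)$, let $\mu(q)=\{R_i(\mu[\x_i]):i\in[n]\}$. Then $q(\I)=\{\mu:\mu(q)\subseteq\I\}$. As in~\cite{DY22}, $q_E$ is the join of the atoms in $E\subseteq[n]$, and its \emph{boundary} $\partial q_E$ consists of the variables of $q_E$ that also occur in an atom outside $E$.

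\subsection{Dependencies}
\label{sec:dep}

A \emph{full dependency} on $R$ is a universally quantified implication without constants. Its body is a nonempty conjunction of $R$-atoms, and its head is an $R$-atom or an equality over variables of the body~\cite{AHV95}. It is \emph{typed} if each variable belongs to one column and equalities stay within a column. It is \emph{connected} if the atoms of its body are connected through shared variables.

The \emph{direct product} $A\otimes B$ of two relations contains, for each $u\in A$ and $v\in B$, the tuple with value $(u[x],v[x])$ in each column $x$. For connected typed full dependencies, the following standard properties are immediate from the definitions.
\begin{enumerate}[label=(C\arabic*),nosep]
\item Legality is invariant under injective renaming of values, separately in each column. Relations with at most one tuple are legal.
\item The intersection of two legal relations is legal. So is the restriction of a legal relation to the tuples whose values all lie in a given set.
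\item A union of legal relations that pairwise share no value is legal.
\item A direct product of legal relations is legal.
\end{enumerate}

Let $\ag(u,v)$ be the set of columns on which tuples $u,v$ agree. A set of columns is a \emph{superkey} if no legal relation has two distinct tuples that agree on it. A \emph{key} is a minimal superkey, and keys are nonempty by (C1) and (C3). The constraints on $R$ are \emph{equivalent to keys} if every relation in which no two distinct tuples agree on a superkey is legal. Let $\kappa$ be the largest number of keys of a private relation.

All FDs in this paper have nonempty left-hand sides. For a relation constrained by FDs, $X^+$ is the closure of a column set $X$, and $X$ is \emph{closed} if $X^+=X$. The empty set is closed, intersections of closed sets are closed, and $X$ is a superkey exactly when $X^+$ contains all columns. Two facts of the same relation \emph{conflict} if their agreement set is not closed. A relation is legal exactly when it has no conflicting pair.

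\subsection{General Neighborhood Bounds}

The mechanism that always outputs $|q(\I)|$ shows that
\begin{equation}
\label{eq:const}
L_r(\I)\le\sup_{\J\in\Nb_r(\I)}\big||q(\J)|-|q(\I)|\big|.
\end{equation}
In the other direction we use standard two-point arguments (see~\cite{Vad17,AD20}).

\begin{lemma}
\label{lm:two}
Let $\M$ be $\varepsilon$-DP, let $\I,\I'$ be legal with $d(\I,\I')\le D$, and let $\Delta=\big||q(\I)|-|q(\I')|\big|>0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $D=1$, then on one of $\I,\I'$ the mechanism errs by at least $\Delta/2$ with probability at least $1/(1+e^\varepsilon)$.
\item If $\Err(\M,\I')\le\Delta/4$, then $\Err(\M,\I)\ge e^{-\varepsilon D/2}\Delta/4$.
\item If $\M$ is unbiased, then $\Err(\M,\I)\ge e^{-\varepsilon D}\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $O$ be the open interval of radius $\Delta/2$ around $|q(\I')|$, and let $\pi=\Pr[\M(\I')\notin O]$. Then $\Pr[\M(\I)\in O]\ge e^{-\varepsilon D}(1-\pi)$, and an output in $O$ errs by at least $\Delta/2$ on $\I$. Part (a) follows from $\max\{\pi,e^{-\varepsilon}(1-\pi)\}\ge1/(1+e^\varepsilon)$. In (b), Markov's inequality gives $\pi\le1/4$, so $\Err(\M,\I)^2\ge\frac34e^{-\varepsilon D}(\Delta/2)^2$. For (c), with $y=|q(\I)|$,
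\[
\Err(\M,\I)\ge\mathsf{E}|\M(\I)-y|\ge e^{-\varepsilon D}\,\mathsf{E}|\M(\I')-y|\ge e^{-\varepsilon D}\Delta.\qedhere
\]
\end{proof}

\section{A Sensitivity Measure for Functional Dependencies}
\label{sec:upper}

In this section the private relations are constrained by FDs, which covers the case of keys. The query is any full CQ, possibly with self-joins.

\subsection{Conflict-discounted Sensitivity}

A \emph{seed} is a nonempty legal set $U$ of at most $n$ private facts. For a legal $\I$, let $\conf_U(\I)$ be the set of facts of $\I$ that conflict with a fact of $U$. Forcing $U$ into $\I$ gives the legal instance
\[
\I\oplus U=(\I\setminus\conf_U(\I))\cup U.
\]
The number of its results that use all of $U$ is
\[
T_U(\I)=\big|\{\mu:U\subseteq\mu(q)\subseteq\I\oplus U\}\big|.
\]
We discount this count by the number of facts that had to be removed. With $\beta=\min\{\varepsilon,1\}/12$, define
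\begin{equation}
\label{eq:cs}
CS(\I)=\max_{\text{seeds }U}\ \beta^{1-|U|}\,e^{-\beta|\conf_U(\I)|}\,T_U(\I),
\end{equation}
or $0$ if there are no private relations.

A seed with $T_U(\I)>0$ contains at most $|\var(q)|$ values, and values absent from $\I$ are interchangeable. So only polynomially many seeds need to be examined, and $CS(\I)$ is computable in polynomial time.

\begin{lemma}
\label{lm:smooth}
Let $\I$ and $\I'=\I\cup\{s\}$ be legal, where $s\notin\I$ is a private fact. Then
\[
0\le|q(\I')|-|q(\I)|\le CS(\I)\qquad\text{and}\qquad e^{-\beta}CS(\I)\le CS(\I')\le e^{\beta}CS(\I).
\]
\end{lemma}

\begin{proof}
Write $\theta_U(\I)$ for the term of $U$ in \eqref{eq:cs}. The fact $s$ conflicts with nothing in $\I$, so $|q(\I')|-|q(\I)|=\theta_{\{s\}}(\I)$. This proves the first claim.

Fix a seed $U$. If $s\in U$ or $s$ conflicts with a fact of $U$, then $\I'\oplus U=\I\oplus U$, and the conflict set grows by at most one fact. Hence $e^{-\beta}\theta_U(\I)\le\theta_U(\I')\le\theta_U(\I)$.

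Otherwise $U'=U\cup\{s\}$ is legal, $\conf_U(\I')=\conf_U(\I)=\conf_{U'}(\I)$, and
\[
\I'\oplus U=\I\oplus U'=(\I\oplus U)\cup\{s\}.
\]
Splitting the results according to whether they use $s$ gives $T_U(\I')=T_U(\I)+T_{U'}(\I)$, where the last term is zero if $|U'|>n$. Therefore
\[
\theta_U(\I)\le\theta_U(\I')=\theta_U(\I)+\beta\,\theta_{U'}(\I)\le(1+\beta)\,CS(\I).
\]
Maximizing over $U$ proves the second claim.
\end{proof}

Following~\cite{NRS07}, let $\xi$ have density proportional to $1/(1+z^4)$. It has mean $0$ and variance $1$, and we count drawing it as one step. Our mechanism is
\[
\M_{CS}(\I)=|q(\I)|+\frac{CS(\I)}{\beta}\,\xi.
\]

\begin{lemma}
\label{lm:private}
$\M_{CS}$ is unbiased and $\varepsilon$-DP, and $\Err(\M_{CS},\I)=CS(\I)/\beta$.
\end{lemma}

\begin{proof}
Only privacy needs proof. Take $\I,\I'$ as in Lemma~\ref{lm:smooth}. If $CS(\I)=0$, both outputs are the same constant. Otherwise, consider the log-density of $y+\sigma\xi$ at a fixed point, and let $z$ be the corresponding value of $\xi$. Its derivative in $y$ is $4z^3/(\sigma(1+z^4))$, which has absolute value at most $3/\sigma$. Its derivative in $\ln\sigma$ is $4z^4/(1+z^4)-1$, which has absolute value at most $3$.

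First move $y$ from $|q(\I)|$ to $|q(\I')|$, and then move $\sigma$ from $CS(\I)/\beta$ to $CS(\I')/\beta$. By Lemma~\ref{lm:smooth}, the log-density changes by at most $6\beta\le\varepsilon/2$. Any two legal instances at distance $D$ are linked, through their intersection, by at most $2D$ legal single-fact steps. This gives \eqref{eq:dp}.
\end{proof}

\subsection{Optimality of $CS(\cdot)$}

A seed with few conflicts certifies a lower bound in a small neighborhood.

\begin{lemma}
\label{lm:cert}
Let $\I$ be legal and $b\ge0$ an integer. Suppose that for every seed $U$ with $T_U(\I)>0$ there is a seed $U'$ with
\[
|\conf_{U'}(\I)|\le b\qquad\text{and}\qquad T_{U'}(\I)\ge e^{-\beta|\conf_U(\I)|}\,T_U(\I).
\]
Then $\Err(\M_{CS},\I)\le2\beta^{-n}\sqrt{1+e^\varepsilon}\cdot L_{b+n}(\I)$.
\end{lemma}

\begin{proof}
We may assume $CS(\I)>0$. Let $U$ attain the maximum in \eqref{eq:cs}, so that $\Err(\M_{CS},\I)\le\beta^{-n}T_{U'}(\I)$. Let $\J=\I\oplus U'$, and obtain $\J'$ from $\J$ by deleting one fact of $U'$. Both are legal and differ from $\I$ only within $\conf_{U'}(\I)\cup U'$, so both lie in $\Nb_{b+n}(\I)$. Their counts differ by at least $T_{U'}(\I)$. Lemma~\ref{lm:two}(a) gives $L_{b+n}(\I)\ge T_{U'}(\I)/(2\sqrt{1+e^\varepsilon})$.
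\end{proof}

\begin{theorem}
\label{th:upper}
Let $q$ be a full CQ, and let the private relations be constrained by FDs.
\begin{enumerate}[label=(\alph*),nosep]
\item If these FDs are equivalent to keys, $\M_{CS}$ is $n(\kappa+1)$-neighborhood optimal.
\item Suppose that for every legal $\I$ with $CS(\I)>0$ some seed $U_0$ has $T_{U_0}(\I)\ge1$ and $|\conf_{U_0}(\I)|\le n\kappa$. Then $\M_{CS}$ is $O(\log N)$-neighborhood optimal. This applies whenever all relations of $q$ are private.
\item In all cases, $\M_{CS}$ is $(N+n)$-neighborhood optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), a fact conflicts with at most one fact of $\I$ per key, so Lemma~\ref{lm:cert} applies with $U'=U$ and $b=n\kappa$. In (c) it applies with $U'=U$ and $b=N$.

For (b), let $b=n\kappa+\lceil(n/\beta)\ln(N+n)\rceil$. If $|\conf_U(\I)|\le b$, take $U'=U$. Otherwise $e^{-\beta|\conf_U(\I)|}T_U(\I)\le1$, because $T_U(\I)\le(N+n)^n$, and we take $U'=U_0$. If all relations of $q$ are private, let $\mu$ send every variable to one fresh value. Then $U_0=\mu(q)$ has one fact per relation and no conflicts with $\I$.
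\end{proof}

\section{Lower Bounds outside Normal Form}
\label{sec:lower}

This section proves Theorem~\ref{th:nf} in two steps. We first show that constraints that are not equivalent to keys have arbitrarily deep anomalies. We then turn a deep anomaly into a lower bound on the radius. Throughout, $R$ is a private relation with connected typed full dependencies.

\subsection{Deep Anomalies}

\begin{definition}
Two relations \emph{disagree on} a set $U$ of tuples if exactly one of them contains all of $U$. An \emph{anomaly} is a triple $(U,B,B')$ in which $B$ is legal and $B'$ is a nearest legal relation that disagrees with $B$ on $U$. Its \emph{width} is $|U|$ and its \emph{depth} is $d(B,B')$.
\end{definition}

\begin{lemma}
\label{lm:anomaly}
Suppose the constraints on $R$ are not equivalent to keys. Then there are constants $s,C$ such that, for infinitely many $\rho$, there is an anomaly $(U,B,B')$ of width $s$ and depth $\rho$ with $|B|\le C^\rho$. If the constraints are FDs, there is one for every $\rho\ge1$, with $s=1$ and $|B|=\rho$.
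\end{lemma}

\begin{proof}
For each $m\ge1$ we find a set $U$ of a fixed size and a legal $B$ with $|B|\le C^m$ that have two properties: some legal relation disagrees with $B$ on $U$, and every such relation lacks at least $m$ tuples of $B$. A nearest such relation then gives an anomaly of depth $\rho\ge m$.

\smallskip\noindent\emph{Case 1: some legal relation has an illegal subset.}
By removing tuples one at a time, we find a legal $A$ and $t\in A$ with $A\setminus\{t\}$ illegal. Let $B$ be the $m$-fold direct power of $A$, which is legal by (C4). Let $t^*\in B$ be the product of $m$ copies of $t$, and put $U=\{t^*\}$. The empty relation disagrees with $B$ on $U$.

For $j\in[m]$, let $A_j\subseteq B$ be the product with $A$ in position $j$ and $\{t\}$ in all other positions. It is a renamed copy of $A$ in which $t^*$ plays the role of $t$. The sets $A_j\setminus\{t^*\}$ are pairwise disjoint. A legal relation without $t^*$ cannot contain $A_j\setminus\{t^*\}$, since its intersection with $A_j$ would then be illegal, contrary to (C2). So it lacks at least $m$ tuples of $B$.

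\smallskip
From now on, every subset of a legal relation is legal. For a proper subset $F$ of the columns, let $S_m(F)$ be a relation with $m$ tuples, any two of which agree exactly on $F$. It is unique up to renaming. The $m$-fold power of $S_2(F)$ is $S_{2^m}(F)$, so
\begin{equation}
\label{eq:sunflower}
S_2(F)\text{ is legal}\quad\Longrightarrow\quad S_m(F)\text{ is legal for all }m.
\end{equation}
Since the constraints are not equivalent to keys, there is an illegal relation $K$ in which no two distinct tuples agree on a superkey.

\smallskip\noindent\emph{Case 2: $K$ contains an illegal pair.}
Let $X$ be the agreement set of this pair. As $X$ is not a superkey, some legal pair of distinct tuples has an agreement set $F\supseteq X$. Let $B=S_m(F)$, which is legal by \eqref{eq:sunflower}. Let $t$ agree with the tuples of $B$ on $X$ and be fresh elsewhere, and put $U=\{t\}$. For each $u\in B$, the pair $\{t,u\}$ has agreement set $X$ and is therefore illegal. So a legal relation containing $t$ lacks all $m$ tuples of $B$. The relation $\{t\}$ is legal and at distance $m$ from $B$, so the depth is exactly $m$. FDs always fall into this case, which proves the last claim of the lemma.

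\smallskip\noindent\emph{Case 3: all pairs in $K$ are legal.}
Let $h=(h_x)_x$ denote a family of maps on values, one for each column, acting on tuples columnwise. Call a relation $A$ an \emph{$\ell$-lift} if some $h$ maps $A$ onto a set of at most $\ell$ tuples of $K$, in such a way that each fiber $A_u=\{v\in A:h(v)=u\}$ is legal. By (C1), $K$ is an illegal $|K|$-lift. Fix an illegal $\ell$-lift $A$ with $\ell$ as small as possible, and its map $h$. Pick $t\in h(A)$ and put $U=A_t$. These choices do not depend on $m$.

For $j\in[m]$, define a renaming $\varphi_j$ of the values $z$ in column $x$ of $A$ by
\[
\varphi_j(z)=\begin{cases}z&\text{if }h_x(z)=t[x],\\ z^{(j)}&\text{otherwise,}\end{cases}
\]
where the $z^{(j)}$ are fresh. Let $B_j=\varphi_j(A\setminus U)$ and $B=B_1\cup\dots\cup B_m$, so $|B|\le m|A|$. Each $v\in A\setminus U$ has $h(v)\ne t$, so $\varphi_j(v)$ contains a value with superscript $j$. Hence $U,B_1,\dots,B_m$ are pairwise disjoint.

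We claim that $B$ is legal. Extend $h$ by $h_x(z^{(j)})=h_x(z)$. Then $h$ maps $B$ onto $h(A)\setminus\{t\}$, and the fiber over $u$ is $\{\varphi_j(v):v\in A_u,\ j\in[m]\}$. In this fiber, $\varphi_j(v)$ has the value $v[x]$ in the columns $x\in\ag(u,t)$, and the value $v[x]^{(j)}$ in the others. The fiber is thus a renamed copy of
\[
A_u\otimes S_m(\ag(u,t)).
\]
The pair $\{u,t\}$ is legal, so the fiber is legal by \eqref{eq:sunflower} and (C4). Therefore $B$ is an $(\ell-1)$-lift, and it is legal by the minimality of $\ell$.

The relation $U$ is legal and disagrees with $B$ on $U$. Each $\varphi_j$ is injective and fixes $U$, so $U\cup B_j=\varphi_j(A)$ is illegal. A legal relation containing $U$ must therefore lack a tuple from each of $B_1,\dots,B_m$.
\end{proof}

\subsection{From Anomalies to Neighborhood Lower Bounds}

For an anomaly of width $s$, we use the query
\[
q^{(s)}=R(\x_1)\bowtie\dots\bowtie R(\x_s)\bowtie W(\x_1,\dots,\x_s,w),
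\]
where the $\x_i$ are disjoint and $W$ is unconstrained. We treat the high-probability error at the same time. Fix $0<\alpha<1/(1+e^\varepsilon)$, and let $\Err_\alpha(\M,\I)$ be the least $\eta$ such that $\M(\I)$ is within $\eta$ of $|q(\I)|$ with probability at least $1-\alpha$. Optimality \emph{for $\Err_\alpha$} means that $\Err_\alpha$ replaces $\Err$ both for the mechanism and in $L_r$.

\begin{lemma}
\label{lm:reduction}
Let $(U,B,B')$ be an anomaly of width $s$ and depth $\rho$, and let $c\ge1$. No mechanism for $q^{(s)}$ is $(\rho-1,c)$-neighborhood optimal up to size $N$, where
\begin{enumerate}[label=(\alph*),nosep]
\item $N=O(c|B|)+2^{O(c\rho)}$, if $W$ is private;
\item $N=O(c(|B|+\rho))$, if $W$ is public;
\item $N=(|B|+1)\,2^{2^{O(c\rho)}}$, if $W$ is private and optimality is for $\Err_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q=q^{(s)}$, $r=\rho-1$ and $U=\{u_1,\dots,u_s\}$. Let $G,k,\lambda$ be positive integers to be chosen. Take copies $(U^\gamma,B^\gamma,B'^\gamma)$ of the anomaly on pairwise disjoint sets of values, one for each $\gamma=(\tau,j)\in[G]\times[k]$. Copy $(\tau,j)$ belongs to \emph{group} $\tau$ and has \emph{weight} $\lambda_\tau=4^{\tau-1}\lambda$.

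We define instances $\I_0,\dots,\I_G$. In all of them, $W$ consists of the tuples $(u_1^\gamma,\dots,u_s^\gamma,w)$ with $\gamma=(\tau,j)$ and $w\in[\lambda_\tau]$. Let $\I_0(R)=\bigcup_\gamma B^\gamma$. For $\tau\ge1$, obtain $\I_\tau$ from $\I_0$ by replacing $B^\gamma$ with $B'^\gamma$ for the $k$ copies in group $\tau$. These instances are legal by (C3) and have size at most $Gk(|B|+\rho+\lambda_G)$. Moreover,
\begin{equation}
\label{eq:gap}
d(\I_0,\I_\tau)\le k\rho,\qquad|q(\I_\tau)|-|q(\I_0)|=\pm k\lambda_\tau,
\end{equation}
with the same sign for all $\tau\ge1$.

Let $g_\tau(\J)$ be the number of copies $\gamma$ in group $\tau$ with $U^\gamma\subseteq\J(R)$. The sets $U^\gamma$ are disjoint, so $|g_\tau(\J)-g_\tau(\J')|\le d(\J,\J')$. Now let $\J\in\Nb_r(\I_\tau)$, where $0\le\tau\le G$. We make two observations.

First, $g_\sigma(\J)=g_\sigma(\I_0)$ for every group $\sigma\ne\tau$. Indeed, for a copy $\gamma$ in such a group, the restriction of $\J(R)$ to the values of that copy is legal by (C2). It is within distance $r<\rho$ of $B^\gamma$, so it does not disagree with $B^\gamma$ on $U^\gamma$.

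Second, $|q(\J)|$ is within $r$ of $\sum_\sigma\lambda_\sigma g_\sigma(\J)$. This is because each $W$-fact lies in at most one result, and $\J$ has gained at most $r$ and lost at most $r$ such facts. If $W$ is public, the two quantities are equal.

By \eqref{eq:const}, it follows that $L_r(\I_0)\le r$, and that $L_r(\I_0)=0$ if $W$ is public. For $\tau\ge1$, the Laplace mechanism
\begin{equation}
\label{eq:competitor}
\M_\tau(\J)=\sum_{\sigma\ne\tau}\lambda_\sigma g_\sigma(\I_0)+\lambda_\tau\big(g_\tau(\J)+\mathrm{Lap}(1/\varepsilon)\big)
\end{equation}
is $\varepsilon$-DP. On $\Nb_r(\I_\tau)$ its bias is at most $r$, and is zero if $W$ is public. Suppose now that $\M$ is $(r,c)$-neighborhood optimal on all of $\I_0,\dots,\I_G$.

(a) Take $G=1$, $k=\lceil4c(1+2/\varepsilon)\rceil$ and $\lambda=\lceil\rho e^{\varepsilon k\rho/2}\rceil$. By \eqref{eq:competitor}, $L_r(\I_1)\le r+\sqrt2\lambda/\varepsilon\le(1+2/\varepsilon)\lambda$, so $\Err(\M,\I_1)\le k\lambda/4$. Lemma~\ref{lm:two}(b) and \eqref{eq:gap} give
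\[
\Err(\M,\I_0)\ge e^{-\varepsilon k\rho/2}\,k\lambda/4\ge c\rho>c\,L_r(\I_0),
\]
a contradiction.

(b) Take the same $G$ and $k$, and $\lambda=1$. Now $L_r(\I_1)\le\sqrt2/\varepsilon$, and the same argument gives $\Err(\M,\I_0)>0=c\,L_r(\I_0)$.

(c) Take $\lambda=\rho$, $k=\lceil2c(1+\ln(1/\alpha)/\varepsilon)\rceil$ and $G=\lfloor2e^{\varepsilon k\rho}\rfloor+1$. By \eqref{eq:competitor}, for each $\tau\ge1$,
\[
\Err_\alpha(\M,\I_\tau)\le c\big(r+\lambda_\tau\ln(1/\alpha)/\varepsilon\big)\le k\lambda_\tau/2.
\]
So with probability at least $1/2$, $\M(\I_\tau)$ lies in the closed interval $O_\tau$ of radius $k\lambda_\tau/2$ around $|q(\I_\tau)|$. These intervals are disjoint by \eqref{eq:gap}, since $\lambda_{\tau+1}=4\lambda_\tau$. Privacy then gives $1\ge\sum_\tau\Pr[\M(\I_0)\in O_\tau]\ge Ge^{-\varepsilon k\rho}/2>1$, a contradiction.

In each case the instances have the stated size.
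\end{proof}

\subsection{The Characterization}

\begin{proof}[Proof of Theorem~\ref{th:nf}]
Theorem~\ref{th:upper}(a) shows that (i) implies (ii), and (ii) trivially implies (iii). Suppose (i) fails for a private relation $R$. Take $s$ from Lemma~\ref{lm:anomaly}, let $W$ be private, and suppose that $q^{(s)}$ has an $f(N)$-neighborhood optimal mechanism. Lemmas~\ref{lm:anomaly} and~\ref{lm:reduction}(a) give an integer constant $C'$ such that $f(2^{C'\rho})>\rho-1$ for infinitely many $\rho$. So $f$ is not $o(\log N)$, and (iii) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fd}]
The upper bounds are Theorem~\ref{th:upper}(b) and (c). By Lemma~\ref{lm:anomaly}, every depth $\rho$ occurs with width $1$ and $|B|=\rho$. Lemma~\ref{lm:reduction}(a) and (b) give the lower bounds for all large $N$.
\end{proof}

\begin{theorem}
\label{th:hp}
Let $0<\alpha<1/(1+e^\varepsilon)$ be a constant. Theorem~\ref{th:nf} also holds for $\Err_\alpha$, with $o(\log\log N)$ in place of $o(\log N)$ in (iii).
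\end{theorem}

\begin{proof}
Markov's inequality gives $\Err_\alpha(\M_{CS},\I)\le\Err(\M_{CS},\I)/\sqrt\alpha$. By Lemma~\ref{lm:two}(a), every competitor has $\Err_\alpha\ge T_{U'}(\I)/2$ on one of the instances $\J,\J'$ in the proof of Lemma~\ref{lm:cert}. Hence (i) implies (ii) as before. If (i) fails, argue as for Theorem~\ref{th:nf}, using Lemma~\ref{lm:reduction}(c).
\end{proof}

\paragraph{Remark}
The proof of Lemma~\ref{lm:reduction} needs only closure under restriction and disjoint union, so it also applies to a foreign key. Let $R(x)$ and $S(x,y)$ be private, with $S.x$ referencing $R.x$. Let $B$ consist of $R(0)$ and $\rho-1$ facts of $S$ that reference it. Then $(\{R(0)\},B,\emptyset)$ is an anomaly of depth $\rho$. Thus one foreign key forces radius $\Omega(\log N)$ for $R(x)\bowtie W(x,w)$, although only single tuples are protected.

\section{Self-join-free CQs}
\label{sec:tri}

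We now prove Theorem~\ref{th:tri}. Let $q$ be self-join-free, with FDs on its relations. We identify the columns of $R_i$ with the variables $\x_i$. Let $V=\var(q)$ and $\nu=|V|$, and let $P\subseteq[n]$ be the set of private atoms.

\subsection{Blockable Residual Queries}

Conflicts caused by keys can be removed with few deletions, so we single out the others. Two tuples of $R_i$ \emph{clash} if, for some $X$ that is not a superkey, they agree on $X$ but not on $X^+$. Tuples that conflict without clashing agree on a key. Hence a tuple that clashes with no tuple of a legal private relation conflicts with at most $\kappa$ of them.

Let $E\subseteq P$, let $\B$ be a legal instance, and let $t$ assign values to some variables of $q_E$. A \emph{completion} of $t$ is an extension $t'$ to $\var(q_E)$ such that, for each $i\in E$, $t'[\x_i]$ clashes with no tuple of $\B(R_i)$. We say that $\B$ \emph{blocks} $t$ if $t$ has no completion. Adding facts to $\B$ can only remove completions.

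\begin{definition}
A set $E\subseteq P$ is \emph{blockable} if some legal instance blocks some assignment to $\partial q_E$. A set $Z\subseteq V$ is \emph{closed} if $Z\cap\x_i$ is closed in $R_i$ for every $i\in[n]$. For closed $Z$, let $E_Z=\{i\in P:\x_i\subseteq Z\}$. The query is in
\begin{itemize}[nosep]
\item \emph{class I} if no $E_Z$ is blockable;
\item \emph{class II} if some $E_Z$ is blockable, but $E_V=P$ is not;
\item \emph{class III} if $P$ is blockable.
\end{itemize}
\end{definition}

\begin{example}
Let $q=R(x,y,z)\bowtie S(x,u)\bowtie T(y,w)$, with all relations private and with $x\to y$ on $R$. For $Z=\{x,y,z\}$, the set $E_Z$ consists of the atom $R$, and its boundary is $\{x,y\}$. The fact $R(0,1,0)$ blocks $(x,y)=(0,0)$, so $q$ is in class II. It moves to class III if $S$ and $T$ are public. It moves to class I if instead $y$ is a key of $T$, since then $y$ is never on the boundary of an $E_Z$ that contains $R$.

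Blocking does not require an FD among the boundary variables. If the FDs on $R$ are $x\to z$ and $y\to z$, then $\{R(0,1,0),R(1,0,1)\}$ blocks $(x,y)=(0,0)$.
\end{example}

Blocking can be tested by a form of the chase~\cite{AHV95}. Let $t$ be defined on $Y$. A \emph{step} is a triple $(i,u,X)$, where $i\in E$, $u\in\B(R_i)$, and $X\subseteq Y\cap\x_i$ is not a superkey of $R_i$. It applies if $t[X]=u[X]$ and $t$ does not already extend $u[X^+]$. The step \emph{fails} if $t$ and $u$ differ on $X^+\cap Y$, and otherwise it extends $t$ by $u[X^+]$.

Every completion of the initial assignment extends all the later ones, so a failing step shows that there is none. If no step applies, giving fresh values to the remaining variables yields a completion. There are at most $\nu$ successful steps. Thus a blockable $E$ has a witness with at most $\nu+1$ facts. Up to renaming there are finitely many candidates, so the class of $q$ is decidable.

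\subsection{Upper Bounds}

\begin{lemma}
\label{lm:triupper}
$\M_{CS}$ is $n(\kappa+1)$-neighborhood optimal in class I, and $O(\log N)$-neighborhood optimal in class II.
\end{lemma}

\begin{proof}
Let $\I$ be legal, let $U$ be a seed, and let $\mathcal{A}$ be a nonempty set of results counted by $T_U(\I)$. Let $Z$ be the set of variables on which all members of $\mathcal{A}$ agree. It is closed because $\I\oplus U$ is legal. Since $q$ is self-join-free, $E=E_Z$ contains every atom whose relation occurs in $U$. We claim that, if $E$ is not blockable, some seed $U'$ has $|\conf_{U'}(\I)|\le n\kappa$ and $T_{U'}(\I)\ge|\mathcal{A}|$.

Let $t$ be the common restriction of the members of $\mathcal{A}$ to $\partial q_E$. It has a completion $t'$ with respect to $\I$. Let $U'=\{R_i(t'[\x_i]):i\in E\}$. This is a seed, as it has one fact per relation of $E$. It has no clashes with $\I$, so $|\conf_{U'}(\I)|\le n\kappa$.

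For $\mu\in\mathcal{A}$, let $\mu'$ equal $t'$ on $\var(q_E)$ and $\mu$ elsewhere. For $i\notin E$ we have $\mu'[\x_i]=\mu[\x_i]$, and $R_i$ is the same in $\I\oplus U$, $\I$ and $\I\oplus U'$. So $\mu'$ is counted by $T_{U'}(\I)$. The map $\mu\mapsto\mu'$ is injective because the members of $\mathcal{A}$ agree on $\var(q_E)\subseteq Z$. This proves the claim.

In class I, let $\mathcal{A}$ consist of all results counted by $T_U(\I)$, and apply Lemma~\ref{lm:cert} with $b=n\kappa$. In class II, if $CS(\I)>0$, let $\mathcal{A}$ consist of a single result for some seed. Then $Z=V$ and $E=P$, and the claim supplies the seed required by Theorem~\ref{th:upper}(b).
\end{proof}

\subsection{Lower Bounds}

A biased mechanism may simply ignore one assignment that yields many results. We therefore have to block many assignments at once. Disjoint copies of one witness do not suffice, since an assignment can mix values from different copies. The next lemma shows that the blockers of overlapping assignments can be made consistent.

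\begin{lemma}
\label{lm:box}
If $E$ is blockable, then for every finite set $H$ of assignments to $\partial q_E$, some legal instance with at most $(\nu+1)|H|$ facts, all in the relations of $E$, blocks every member of $H$.
\end{lemma}

\begin{proof}
Fix a legal $\B^*$ and a failing chase of an assignment $t_0^*$ to $\partial q_E$. Let its steps be $(i_\ell,u_\ell,X_\ell)$ for $\ell=1,\dots,\Lambda$, where $\Lambda\le\nu+1$, and let $t_\ell^*$ be the assignment after step $\ell<\Lambda$.

We build a legal instance $\B$, starting from $\emptyset$. Along with it we maintain maps $h=(h_x)_x$, one per variable, that send each member of $H$ to $t_0^*$ and each tuple of $\B(R_i)$ into $\B^*(R_i)$. Initially $h_x$ sends every value of $x$ in $H$ to $t_0^*[x]$.

We process each $t\in H$ by imitating the failing chase, starting with $t_0=t$. Before round $\ell$ we have an assignment $t_{\ell-1}$ such that $h(t_{\ell-1})=t_{\ell-1}^*$ and every completion of $t$ extends $t_{\ell-1}$. Write $i=i_\ell$ and $X=X_\ell$. Chase the assignment $t_{\ell-1}[X]$ using only the tuples of $\B(R_i)$. If this fails, then $t$ is already blocked and we move to the next member of $H$. Otherwise it ends with an assignment $v$ on a set $Y$ with $X\subseteq Y\subseteq X^+$.

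We have $h(v)=u_\ell[Y]$, by induction along this inner chase. At the start, $h(t_{\ell-1}[X])=t_{\ell-1}^*[X]=u_\ell[X]$. If a step $(i,w,X')$ is applied, then $h(w)$ and $u_\ell$ agree on $X'$. Both belong to the legal relation $\B^*(R_i)$, so they agree on $X'^+$ as well.

Extend $v$ to $\x_i$ by fresh values, define $h$ on them so that $h(v)=u_\ell$, and add $v$ to $\B(R_i)$. This preserves legality. Indeed, for any earlier tuple $w$, the set $\ag(v,w)$ lies in $Y\subseteq X^+$ and so is not a superkey. It is closed, because no step of the inner chase applied any longer.

Every completion of $t$ agrees with $v$ on $X$, and hence now on $X^+$. If $v[X^+]$ and $t_{\ell-1}$ differ on a common variable, then $t$ is blocked. Otherwise we set $t_\ell=t_{\ell-1}\cup v[X^+]$ and continue; for $\ell<\Lambda$ we have $h(t_\ell)=t_\ell^*$. In round $\Lambda$ the two assignments must differ, because their images $u_\Lambda[X^+]$ and $t_{\Lambda-1}^*$ do. So $t$ is blocked after at most $\Lambda$ additions, and it stays blocked afterwards.
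\end{proof}

\begin{lemma}
\label{lm:robust}
Let $E$ and $H$ be as in Lemma~\ref{lm:box}, and let $r\ge1$. There is a legal instance $\B$ of the relations of $E$, with $|\B|=O(r|H|)$, that has the following property. If $\J$ is legal and lacks at most $r$ facts of $\B$, then no result of $q_E(\J)$ extends a member of $H$.
\end{lemma}

\begin{proof}
Let $\B_0$ be given by Lemma~\ref{lm:box}. For each $u\in\B_0(R_i)$ and each closed $F\subsetneq\x_i$, put into $\B(R_i)$ a set of $r+1$ \emph{clones of $(u,F)$}: tuples that equal $u$ on $F$ and are fresh elsewhere. Distinct clones of $(u,F)$ and $(u',F')$ agree exactly on $\ag(u,u')\cap F\cap F'$, which is closed. So $\B$ is legal.

Let $t'$ extend a member of $H$ to $\var(q_E)$. Then some $t'[\x_i]$ clashes with some $u\in\B_0(R_i)$, through a set $X$ that is not a superkey. It conflicts with all $r+1$ clones of $(u,X^+)$. One of these remains in $\J$, so $t'[\x_i]\notin\J(R_i)$.
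\end{proof}

For a set of variables, a \emph{component} is a connected component of the graph on that set in which two variables are adjacent if they share an atom.

\begin{lemma}
\label{lm:pair}
Let $Z$ be closed, let $E=E_Z$ be blockable, and let $p$ be the number of components of $V\setminus Z$. For all positive integers $r,k,\lambda$, there are a number $D=O(rk^\nu)$ and legal instances $\I,\I'$ of size at most $D+nk\lambda$, with $d(\I,\I')\le D$, such that
\begin{enumerate}[label=(\alph*),nosep]
\item $|q(\I)|=0$ and $\Delta:=|q(\I')|\ge\lambda^p$;
\item $L_r(\I)\le D^n\lambda^{p-1}$ if $p\ge1$, and $L_r(\I)=0$ if $p=0$;
\item $L_r(\I')\le(r+1)^n\Delta/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in[k]$ and $w\in[\lambda]$, let $\mu_{j,w}$ assign $j$ to the variables in $Z$, and the value $(j,w)\notin[k]$ to all others. Let $\I'=\bigcup_{j,w}\mu_{j,w}(q)$. We call its facts \emph{diagonal}, and call $j$ the \emph{index} of the facts in $\mu_{j,w}(q)$. Two distinct diagonal tuples of $R_i$ agree exactly on $\emptyset$ or on $Z\cap\x_i$, so $\I'$ is legal. Let $p_0$ be the number of components of $V$. A result of $q(\I')$ amounts to a choice of $j$ for each component of $V$, and of $w$ for each component of $V\setminus Z$. Hence $\Delta=k^{p_0}\lambda^p$.

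Let $H$ consist of all assignments of values in $[k]$ to $\partial q_E$, and take $\B$ from Lemma~\ref{lm:robust}. Let $\I$ equal $\B$ on the relations of $E$, and $\I'$ on all others. With $D=|\B|+r+nk$, the bounds on size and distance hold.

To count results in nearby instances, we give each result a \emph{description}. For each atom, it records the index of the fact used if that fact is diagonal, and the fact itself otherwise. A description determines all variables in $Z$. Consider a component of $V\setminus Z$, and recall that a diagonal fact gives the same value to all its variables outside $Z$. If some atom meeting the component uses a non-diagonal fact, then by connectivity the description determines the whole component. Otherwise it leaves at most $\lambda$ choices for it.

Let $\J\in\Nb_r(\I)$ and $\mu\in q(\J)$. By Lemma~\ref{lm:robust}, $\mu$ gives some $x\in\partial q_E\subseteq Z$ a value outside $[k]$. The variable $x$ occurs in an atom $i\notin E$. The fact that $\mu$ uses there is not diagonal, so it is not in $\I$. Taking $\J=\I$, this shows that $q(\I)=\emptyset$, which completes (a). In general it shows that $R_i$ is private. As $i\notin E_Z$, atom $i$ then meets a component of $V\setminus Z$. For $p=0$ this is impossible, so $q(\J)=\emptyset$. For $p\ge1$, each description fits at most $\lambda^{p-1}$ results, and there are at most $(|\B|+r+k)^n\le D^n$ descriptions. Now (b) follows from \eqref{eq:const}.

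Let $\J\in\Nb_r(\I')$. Each diagonal fact lies in at most $\Delta/k$ results of $q(\I')$, so $\J$ has lost at most $r\Delta/k$ results. A new result uses at least one of the at most $r$ non-diagonal facts of $\J$. There are at most $(r+1)^n$ ways to choose which atoms use which of them. Any one value of a diagonal fact reveals its index. So in a component of $V$ that contains a non-diagonal atom, this choice determines all indices. Each of the at most $p_0-1$ other components has $k$ possible indices. Each description fits at most $\lambda^p$ results, so there are at most $(r+1)^nk^{p_0-1}\lambda^p=(r+1)^n\Delta/k$ new results. Now (c) follows from \eqref{eq:const}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tri}]
Decidability was shown above. The upper bounds are Lemma~\ref{lm:triupper} and Theorem~\ref{th:upper}(c).

For the lower bounds, choose a closed $Z$ with $E_Z$ blockable. In class II we have $Z\ne V$, so $p\ge1$, and we set $\lambda=\lceil\sqrt N\rceil$. In class III we take $Z=V$, so $p=0$, and we set $\lambda=1$. Let $\M$ be $(r,c)$-neighborhood optimal up to size $N$, and suppose that it violates one of the claimed bounds.

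For the general bounds, apply Lemma~\ref{lm:pair} with $k=\lceil4c(r+1)^n\rceil$, so that $k$ and $D$ are $(r+c)^{O(1)}$. For the bounds on unbiased mechanisms, apply it with $k=1$, so that $D=O(r)$. If $a$ is small enough and $N$ is large, both instances have size at most $N$ in every case.

With the first choice of $k$, Lemma~\ref{lm:pair}(c) gives $\Err(\M,\I')\le\Delta/4$, so Lemma~\ref{lm:two}(b) applies. With the second, Lemma~\ref{lm:two}(c) applies. Either way,
\[
c\,L_r(\I)\ge\Err(\M,\I)\ge e^{-\varepsilon D}\lambda^p/4.
\]
In class III this contradicts $L_r(\I)=0$. In class II, Lemma~\ref{lm:pair}(b) turns it into
\[
\sqrt N\le\lambda\le4c\,D^ne^{\varepsilon D}.
\]
For small enough $a$ and large $N$, we have $c\le N^{1/4}$ and $\varepsilon D\le\frac18\ln N$. The right-hand side is then $o(\sqrt N)$, a contradiction.
\end{proof}

\section{Open Problems}

For biased mechanisms, Corollary~\ref{cor:fd} gives the exact order of the radius for one family of queries, while Theorem~\ref{th:tri} leaves the exponent $a$ undetermined in general. It would be interesting to know whether bias can reduce the radius of some query in class II below $\Theta(\log N)$. A second question is to classify individual queries with self-joins, to which $\M_{CS}$ already applies. Finally, a single foreign key can rule out a constant radius, but we have no analogue of Theorem~\ref{th:nf} for constraints that link several relations.

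\end{document}
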